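\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ln}[1]{\left\|#1\right\|_{L^2}}
\DeclareMathOperator{\Probe}{Probe}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Reusable Jacobian Tables for Vertical Federated Learning:\\ Separating the Dimension from the Smoothness of the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

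\begin{abstract}
In vertical federated learning (VFL) with black-box models, the parties and the server can evaluate their models but cannot differentiate them. Zhang et al.\ proposed AsyREVEL for this setting, with a rate of $1/\sqrt T$ for smooth losses. The best general zeroth-order bounds are now $dL\eps^{-3}$ evaluations for $L$-smooth losses and $d\delta^{-1}\eps^{-3}$ for $(\delta,\eps)$-Goldstein stationarity of Lipschitz losses, where $d$ is the dimension. We show that in VFL the dimension of the local models need only multiply their own curvature $\ell$. For a fixed number of parties and of server parameters, our algorithm takes $\tO(L\eps^{-3}+d\ell\eps^{-3}+d\eps^{-2})$ iterations when the global model is smooth, and $\tO(\delta^{-1}\eps^{-3}+d\ell\eps^{-3}+d\eps^{-2})$ when it is merely Lipschitz. Each iteration uses $\mathcal O(1)$ function values, and the bounds hold for any number of samples. Both follow from one theorem for arbitrary Lipschitz models, which also covers message delays and gives faster rates for small datasets. The main tool is a table of directional derivatives that can be reused under adaptively chosen sample weights, yet costs about as much as one zeroth-order gradient estimate.
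\end{abstract}

\section{Introduction}
Vertical federated learning lets organizations that hold different features of the same samples train one predictor. Each party applies a local model to its features, and a server combines the outputs through a global model. Zhang, Gu, Dang, Deng and Huang \cite{revel} studied the case in which all these models are black boxes. In an iteration of their algorithm AsyREVEL, one random party evaluates its model twice and exchanges a few scalars with the server. Their convergence theorem bounds the mean squared gradient norm by $\mathcal O(1/\sqrt T)$, for smooth sample losses with bounded gradients and for delays of at most $\tau$. The resulting iteration count is proportional to $(1+\tau)L\eps^{-4}$, times the dimension.\footnote{The leading term printed in \cite{revel} has no dimension factor, because the second-moment bound used in its proof omits one. For a linear loss and spherical directions, the second moment of the estimator is exactly $d_m\|\nabla_mf_i\|^2$. We compare with the bound in which this factor is restored.}

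Related work has proceeded along three lines. Within VFL, Wang et al.\ \cite{czofo,cascade} reduce the dimension cost by using back-propagation inside some of the models, and DPZV \cite{dpzv} obtains the rate $\sqrt{\max_m d_m/T}$ with differential privacy. For general smooth sums of $n$ functions, recursive variance reduction has leading cost $dL\min\{\sqrt n\,\eps^{-2},\eps^{-3}\}$ in function values \cite{spider,ji}; for its first-order version, delay adds only $\tau L\eps^{-2}$ \cite{jiang}. For general Lipschitz sums, Kornowski and Shamir \cite{ks} obtain $d\delta^{-1}\eps^{-3}$, and matching lower bounds have recently been proved in suitable parameter ranges \cite{balls,xia}. These results leave three gaps for black-box VFL.
\begin{enumerate}
\item The general bounds multiply $d$ by the roughness of the whole loss, $L$ or $1/\delta$. This happens even when all the roughness lies in a global model with a handful of inputs.
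\item Recursive gradient estimators need smooth sample losses. A hinge loss or one ReLU layer at the server therefore sends us back to the rate $d\delta^{-1}\eps^{-3}$, however smooth the local models are.
\item The hybrid methods avoid the dimension of a model by differentiating it, so that model is no longer a black box.
\end{enumerate}

In this paper we address all three by letting each party store and reuse measurements of its own Jacobian. Our contributions are the following; Table~\ref{tab} compares the rates.
\begin{itemize}
\item We construct a table from $\tO(d\eps^{-2})$ function values that approximates $e^{\tO(d)}$ weighted averages of the sample gradients simultaneously. It can be sampled with variance that depends only logarithmically on $d$ (Theorem~\ref{thm:table}).
\item We give an algorithm, TabREVEL, and a convergence theorem that assumes no smoothness (Theorem~\ref{thm:main}). The dimension of the local models multiplies only their own modulus of smoothness. Up to logarithms, and for a fixed number of parties, the bound recovers both general rates above. It improves on them when the local models are much smoother than the loss.
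\end{itemize}

\begin{table}[t]
\centering
\caption{Function evaluations, for large $n$. We suppress logarithms, the Lipschitz constant, the initial gap, and the numbers of parties and of server parameters. Here $\ell\le L$, and $\ell=0$ for linear local models.}
\label{tab}
\begin{tabular}{lccl}
\toprule
Method & Global model & Local models & Cost\\
\midrule
AsyREVEL \cite{revel} & smooth & smooth & $dL\eps^{-4}$\\
Zeroth-order SPIDER \cite{spider,ji} & smooth & smooth & $dL\eps^{-3}+d\eps^{-2}$\\
\textbf{TabREVEL} (Corollary~\ref{cor:smooth}) & smooth & smooth & $L\eps^{-3}+d\ell\eps^{-3}+d\eps^{-2}$\\
\midrule
Kornowski--Shamir \cite{ks} & Lipschitz & smooth or Lipschitz & $d\delta^{-1}\eps^{-3}$\\
\textbf{TabREVEL} (Corollary~\ref{cor:rough}) & Lipschitz & smooth & $\delta^{-1}\eps^{-3}+d\ell\eps^{-3}+d\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Reusable Jacobian Tables for VFL}
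We first recall the problem, then construct the tables and prove that they can be reused.

\subsection{Vertical Federated Learning}
There are $q$ parties and $n$ samples. Party $m$ has parameters $w_m\in\R^{d_m}$ and can evaluate its scalar output $F_{i,m}(w_m)$ on sample $i$. The server has parameters $w_0\in\R^{d_0}$, possibly with $d_0=0$. It can evaluate the global model together with its loss, $\varphi_i:\R^{d_0}\times\R^q\to\R$. With $d=\sum_{m=0}^qd_m$, the objective is
\begin{equation}\label{P}
f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad f_i(w)=\varphi_i(w_0,c_i(w)),\qquad c_i(w)=\big(F_{i,m}(w_m)\big)_{m=1}^q.\tag{P}
\end{equation}
This is the problem of \cite{revel} with scalar local outputs. A regularizer $\sum_mg(w_m)$ is included by doubling the losses and adding $n$ samples with outputs $g(w_m)$ and loss $2\sum_mc_m$.

Vector norms are Euclidean, matrix norms are spectral, and $\Ln X=(\E\|X\|^2)^{1/2}$. The orthogonal projection onto $V$ is $P_V$, and $C$ denotes absolute constants.

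\subsection{Construction of the Tables}
\noindent\textbf{The Obstacle to Reuse:} The gradient of $f$ in block $m$ has the form $\frac1n\sum_ia_i\nabla F_{i,m}$. A weight $a_i$ is a partial derivative of $\varphi_i$; it may change quickly, but it is cheap. A row $\nabla F_{i,m}$ costs $d_m$ evaluations, but it may change slowly. We would like to store sampled rows and update only the weights. However, later weights depend on the stored sample through the iterates. A union bound over iterates calls for about $d\eps^{-2}$ rows, and hence $d^2\eps^{-2}$ evaluations.

We save a factor $d$ by splitting the space into orthogonal shells. Shell $j$ has dimension at most $2^j$, and the rows have second moment about $2^{-j}$ in each of its directions. The number of samples needed in a shell is then inversely proportional to the cost of one sample there.

\medskip\noindent\textbf{Probes:} Fix a radius $\mu>0$. For a Lipschitz function $\psi$ on $\R^{d_m}$ write $\bar\nabla\psi(x)=\E\nabla\psi(x+y)$, where $y$ is uniform in the ball of radius $\mu$ about $0$. Given a subspace $V$ and an integer $r\ge1$, draw such a $y$ and an independent uniform unit vector $\theta\in V$. Let $s$ be the difference quotient of $\psi$, in direction $\theta$, between the two points where the line $y+\R\theta$ meets the boundary of the ball. Put
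\begin{equation}\label{eq:Y}
Y=\frac{\dim V}{r}\,s\,\theta .
\end{equation}
Then $\Probe(\psi,V,r)$ is the sum of $r$ independent copies of $Y$, and is $0$ if $V=\{0\}$. It costs $2r$ evaluations and has mean $P_V\bar\nabla\psi(0)$ by Lemma~\ref{lem:probe}.

\medskip\noindent\textbf{Tables:} The inputs are functions $\psi_1,\dots,\psi_n$ on $\R^{d_m}$ and integers $I\ge d$ and $B=2^J$. Each occurrence of $\iota$ denotes a fresh uniform index in $[n]$.
\begin{enumerate}
\item Draw $B$ independent vectors $Z_l=\Probe(\psi_\iota,\R^{d_m},d_m)$. Put $U_{-1}=\{0\}$ and, for $0\le j\le J$,
\[
U_j=\operatorname{span}(Z_1,\dots,Z_{2^j}),\quad V_j=U_j\cap U_{j-1}^\perp,\quad r_j=\min\{2^j,d\},\quad n_j=\lceil IB/r_j\rceil .
\]
\item For each $j$, store a group of $n_j$ independent pairs $(\iota,X)$ with $X=\Probe(\psi_\iota,V_j,r_j)$.
\end{enumerate}
For $a\in\R^n$, let $\cT(a)$ be the sum over the groups of the group average of $a_\iota X$. A \emph{draw} $\widehat\cT(a)$ replaces each group average by one uniformly chosen term. Given the table, a draw is unbiased for $\cT(a)$, and it reads only $J+1$ entries of $a$.

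\medskip\noindent\textbf{Related Ideas:} Modelling the inner map of a composition is the principle of prox-linear methods \cite{dp} and of composite derivative-free methods \cite{lmw}. Stored Jacobian estimates appear in \cite{jacsketch,zivr}. That sampled rows capture the dominant directions of a matrix is known from \cite{fkv,rv}. What we add is the allocation of samples across shells and its uniform guarantee.

\subsection{Uniform Accuracy of the Tables}
\begin{theorem}\label{thm:table}
Let every $\psi_i$ be $\lambda$-Lipschitz, and put $D_i=\bar\nabla\psi_i(0)$ and $D(a)=\frac1n\sum_ia_iD_i$. Let $\cA\subset[-1,1]^n$ be a fixed set with $\ln(2|\cA|)\le I$. The table costs $\mathcal O((J+1)IB)$ evaluations, and for an absolute constant $C_0$,
\[
\Ln{\max_{a\in\cA}\|\cT(a)-D(a)\|}\le C_0(J+1)\lambda\sqrt{\ln(2d)/B}.
\]
Moreover, a draw satisfies $\|\widehat\cT(a)\|\le S\|a\|_\infty$ for all $a$, where $S$ does not depend on $a$ and $\Ln S\le2(J+1)\lambda$.
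\end{theorem}

\begin{proof}
The cost is at most $2Bd+2\sum_jn_jr_j=\mathcal O((J+1)IB)$. Since $\dim V_j\le r_j$, Lemma~\ref{lem:probe} gives $\E\|X\|^2\le2\lambda^2$ for every stored vector. The last claim follows by taking for $S$ the sum of the norms of the drawn vectors.

\medskip\noindent\textbf{Decay across shells:} Let $\Sigma_D=\frac1n\sum_iD_iD_i^\top$. For $0\le j\le J+1$ put
\[
s_j=\max\{u^\top\Sigma_Du:\ u\perp U_{j-1},\ \|u\|\le1\}.
\]
We claim that
\begin{equation}\label{eq:decay}
\E s_j\le8\lambda^2\,2^{-j}\ln(2d).
\end{equation}
For $j=0$ this follows from $s_0\le\lambda^2$. Let $j\ge1$, let $\Pi_l$ be the projection onto $\operatorname{span}(Z_l)$, and let $\Sigma=\E\Pi_1$. Since $D_i=\E[Z_1\mid\iota=i]$, the Cauchy--Schwarz inequality gives
\[
\langle D_i,u\rangle^2\le\E\big[\|Z_1\|^2\mid\iota=i\big]\;\E\big[u^\top\Pi_1u\mid\iota=i\big].
\]
The first factor is at most $2\lambda^2$, so $\Sigma_D\preceq2\lambda^2\Sigma$.

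For independent symmetric matrices, $\E\tr\exp\sum_lW_l\le\tr\exp\sum_l\log\E e^{W_l}$ \cite[Lemma 3.5.1]{tropp}. Here $\E e^{-\Pi_l}=\mathrm{Id}-(1-e^{-1})\Sigma$, so $\log\E e^{-\Pi_l}\preceq-\Sigma/2$. Hence
\[
W=2^{j-2}\Sigma-\sum_{l\le2^{j-1}}\Pi_l\qquad\text{satisfies}\qquad\E\tr e^W\le d .
\]
Jensen's inequality gives $\E\max\{0,\lambda_{\max}(W)\}\le\ln(1+d)$. For $u\perp U_{j-1}$ we have $u^\top Wu=2^{j-2}u^\top\Sigma u$, and \eqref{eq:decay} follows.

\medskip\noindent\textbf{Error in one shell:} Condition on $Z_1,\dots,Z_B$. With sums running over group $j$, its error is
\[
\Big[\frac1{n_j}\sum a_\iota P_{V_j}D_\iota-P_{V_j}D(a)\Big]+\frac1{n_j}\sum a_\iota\big(X-P_{V_j}D_\iota\big).
\]
We apply Lemma~\ref{lem:dev} to the first part with the $n_j$ vectors $P_{V_j}D_\iota$. We apply it to the second part, conditionally on the indices, with the $n_jr_j$ vectors \eqref{eq:Y}. In both cases the vectors have norm at most $\lambda$, and their expected squared norms sum to at most $n_j\lambda^2$. The summed second-moment matrices have norm at most $n_js_j$ and $3n_j\lambda^2/r_j$, respectively. Thus the expected maximum over $\cA$ of the squared error is at most
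\[
C\Big[\frac{\lambda^2}{n_j}+\frac I{n_j}\Big(s_j+\frac{\lambda^2}{r_j}\Big)+\frac{I\lambda^2\ln(2d)}{n_j^2}\Big]\le\frac CB\Big[2\lambda^2+r_js_j+\lambda^2\ln(2d)\Big].
\]
We used $n_j\ge IB/r_j\ge\max\{I,B\}$. By \eqref{eq:decay} and $r_j\le2^j$, the right side has expectation $\mathcal O(\lambda^2\ln(2d)/B)$.

\medskip\noindent\textbf{Error outside the shells:} For $a\in[-1,1]^n$ and a unit vector $u\perp U_J$,
\[
\langle D(a),u\rangle^2\le u^\top\Sigma_Du\le s_{J+1}.
\]
By \eqref{eq:decay}, this part obeys the same bound. The triangle inequality in $L^2$ over the $J+2$ parts finishes the proof.
\end{proof}

\section{The VFL Framework and the TabREVEL Algorithm}
\subsection{Smooth and Nonsmooth Models}
Call a nondecreasing function $\omega$ a \emph{gradient modulus} of $\psi$ if
\[
y\mapsto\psi(x+y)-\psi(x'+y)\quad\text{is $\omega(h)$-Lipschitz whenever }\|x-x'\|\le h .
\]
Every $\sigma$-Lipschitz function has the modulus $2\sigma$. If it is also $\ell$-smooth, meaning that its gradient is $\ell$-Lipschitz, it has the modulus $\min\{\ell h,2\sigma\}$. We write $\omega_1$ for a modulus of the local models and $\omega_0$ for one of the global model; see Assumption~\ref{as:reg}.

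The Goldstein subdifferential $\partial_\delta f(w)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $w$ \cite{goldstein,zljsj}. We measure stationarity by $\dist(0,\partial_\delta f(w))$. If $f$ is $L$-smooth, then
\begin{equation}\label{eq:conv}
\|\nabla f(w)\|\le\dist(0,\partial_\delta f(w))+L\delta .
\end{equation}

\subsection{The Black-Box Framework}
We count iterations as in \cite{revel}. In each iteration one party is activated. It may evaluate its model $\mathcal O(1)$ times and exchange $\mathcal O(1)$ scalars with the server, and the server may make $\mathcal O(1)$ evaluations.

Our protocol differs from AsyREVEL in two respects. Sample indices come from a shared random seed. Also, the work is divided into phases: the parties proceed at their own pace within a phase, and those that finish early wait. Idle activations are included in the count.

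In the rest of this section the outputs and the loss are scaled so that all $F_{i,m}$ and $\varphi_i$ are $1$-Lipschitz. As in \cite{czofo}, the server perturbs a local output. From the uploaded vector $c_i(z)$ it computes
\[
\alpha_{i,m}(z)=\frac{\varphi_i(z_0,c_i(z)+\nu\mathbf e_m)-\varphi_i(z_0,c_i(z))}{\nu}\in[-1,1],
\]
where $\mathbf e_m$ is the $m$th coordinate vector. Let $[z]$ round each coordinate of $z$ to the nearest multiple of $\gamma/\sqrt d$. The weights of party $m$ at $z$ are
\[
a_m(z)=\big(a_{i,m}(z)\big)_{i=1}^n,\qquad a_{i,m}(z)=\alpha_{i,m}([z]).
\]
Entries are computed only on request. One request yields entry $i$ for all parties, and costs one upload per party and $q+1$ server evaluations.

\subsection{The TabREVEL Algorithm}
\noindent\textbf{Parameters:} Given a bound $\Delta$ on the initial gap, let $K=\lceil32\Delta/(\delta\eps)\rceil$. For a tolerance $\beta$, let $J(\lambda)$ be the least $J\ge0$ for which the error bound in Theorem~\ref{thm:table} is at most $\beta$. Put $\Lambda=(1+\log_2K)(1+J(2))$. Choose $\beta$ as the largest power of $1/2$ such that
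\begin{equation}\label{eq:beta}
\eps_1:=13\sqrt{q+1}\,\Lambda^2\beta\le\eps/26 .
\end{equation}
Since $J(2)=\mathcal O(\log(2d/\beta))$, we have $\beta^{-2}=\tO(q\eps^{-2})$. Set
\begin{gather*}
\rho=\frac{\min\{\delta/4,\Delta\}}{\sqrt{q+1}},\qquad\nu=\frac{\beta\rho}d,\qquad\gamma=\beta\nu,\qquad I=\Big\lceil d\ln\Big(2+\frac{4K\delta\sqrt d}\gamma\Big)\Big\rceil,\\
\lambda_*=\omega_0(\delta)+\beta,\qquad H=\Big\lceil\frac{\lambda_*^2}{\beta^2}\Big\rceil,\qquad R=\frac\delta{4H},\qquad r_*=1+\Big\lfloor\frac{d\,\omega_1(\delta)^2}{\lambda_*^2}\Big\rfloor .
\end{gather*}
Take $\mu\in(0,\gamma]$ so small that $2\sqrt d\,\omega(2\mu)\le\beta$ for each $\omega\in\{\omega_0,\omega_1\}$ with $\omega(0+)=0$.

\medskip\noindent\textbf{A Tree of Tables:} Epoch $k$ starts at a point $x^k$. We link the epochs in a binary tree, as in tree-based variance reduction \cite{arora}. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and set
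\[
k^-=k-2^j,\qquad h_k=2^j\delta,\qquad\lambda_k=\omega_1(h_k),\qquad\lambda_k'=\omega_0(h_k).
\]
For $k=0$, set $\lambda_0=\lambda_0'=1$ and omit every term that refers to $k^-$. The chain $k,k^-,(k^-)^-,\dots,0$ has at most $1+\log_2K$ members.

In epoch $k$, party $m$ builds a table $\cT_{k,m}$ for the functions
\begin{equation}\label{eq:psi}
\psi_i(y)=F_{i,m}(x^k_m+y)-F_{i,m}(x^{k^-}_m+y).
\end{equation}
It uses the first of the following rules that applies.
\begin{enumerate}
\item[(a)] If $\lambda_k\le\beta$, the table is empty.
\item[(b)] If $\omega_1(0+)=0$ and $n\le\lambda_k^2/\beta^2$, the table has one group $\{(i,X_i)\}_{i=1}^n$. Here $X_i$ is the vector of coordinate forward differences of $\psi_i$ at $0$ with step $\mu$.
\item[(c)] Otherwise it is the table of Section 2.2 with $J=J(\lambda_k)$.
\end{enumerate}
Let $\cS_{k,m}$ be the sum of the tables along the chain of $k$, and let $\widehat\cS_{k,m}$ be the sum of one draw from each. The group sizes do not depend on $m$. The stored indices and the positions of the draws are therefore taken from the shared seed, so that all parties need the same weight entries. The other randomness in the probes is private.

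\medskip\noindent\textbf{Gradient Estimates:} For two points $z,x$, the server's estimator is
\[
P_0(z,x)=\Probe\big(y\mapsto\varphi_\iota(z_0+y,c_\iota(z))-\varphi_\iota(x_0+y,c_\iota(x)),\ \R^{d_0},\ d_0\big).
\]
The estimate $v^k$ at the start of epoch $k$ equals $v^{k^-}$ plus the average of $M_k=1+\lfloor(\lambda_k'/\beta)^2\rfloor$ independent copies of the vector with blocks
\begin{equation}\label{eq:anchor}
P_0(x^k,x^{k^-})\quad(m=0),\qquad
\widehat\cS_{k^-,m}\big(a_m(x^k)-a_m(x^{k^-})\big)+\widehat\cT_{k,m}\big(a_m(x^k)\big)\quad(m\ge1).
\end{equation}
If $\omega_0(0+)=0$ and $M_k>n$, a \emph{full pass} replaces this average. All $n$ weights are requested at both points, and the parties evaluate their tables exactly. The server averages over all samples, using coordinate forward differences with step $\mu$ in place of its probe.

At a point $z$ inside epoch $k$, the correction $e(z)$ has blocks $e_0(z)=P_0(z,x^k)$ and
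\begin{equation}\label{eq:inner}
\begin{split}
e_m(z)={}&\widehat\cS_{k,m}\big(a_m(z)-a_m(x^k)\big)\\
&+a_{\iota,m}(z)\Probe\big(y\mapsto F_{\iota,m}(z_m+y)-F_{\iota,m}(x^k_m+y),\ \R^{d_m},\ r_*\big),
\end{split}
\end{equation}
where the second line uses a single shared index $\iota$.

Algorithm~\ref{alg} passes these estimates to the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{cmo}, applied to a smoothed objective as in \cite{ks}. Each block of each vector stays with its owner. A norm is computed by sending one squared block norm per party to the server.

\begin{algorithm}[t]
\caption{TabREVEL}\label{alg}
\begin{algorithmic}[1]
\STATE $x^0\leftarrow w^0$
\FOR{$k=0,\dots,K-1$}
\STATE Each party $m$ builds $\cT_{k,m}$, without communication
\STATE Compute $v^k$ from \eqref{eq:anchor}
\STATE $y_1\leftarrow x^k$ and $u_1\leftarrow-Rv^k/\|v^k\|$ (or $u_1\leftarrow0$ if $v^k=0$)
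\FOR{$t=1,\dots,H$}
\STATE Draw a shared $s_t\sim\mathrm{Unif}[0,1]$, and $\xi_t$ with independent blocks uniform in balls of radius $\rho$
\STATE $z_t\leftarrow y_t+s_tu_t+\xi_t$, \quad $e^t\leftarrow e(z_t)$, \quad $g_t\leftarrow v^k+e^t$
\STATE $y_{t+1}\leftarrow y_t+u_t$, \quad $\eta_t\leftarrow R\,(\beta^2+\sum_{l\le t}\|e^l\|^2)^{-1/2}$
\STATE $u_{t+1}\leftarrow$ projection of $u_t-\eta_tg_t$ onto $\{u:\|u\|\le R\}$
\ENDFOR
\STATE $x^{k+1}\leftarrow y_{H+1}$, \quad $G_k\leftarrow\|\frac1H\sum_tg_t\|$
\ENDFOR
\STATE Output $\widehat w=x^{\hat k}$, with $\hat k$ uniform on $\{k:G_k\le2\bar G\}$ and $\bar G=\frac1K\sum_kG_k$
\end{algorithmic}
\end{algorithm}

\section{Convergence and Complexity Analysis}
We state the assumptions and results here, and prove them in the appendix.

\begin{assum}\label{as:gap}
The initial point satisfies $f(w^0)-\inf f\le\Delta$.
\end{assum}
\begin{assum}\label{as:reg}
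Each $F_{i,m}$ is $1$-Lipschitz and each $\varphi_i$ is $\sigma$-Lipschitz. The functions $\sigma F_{i,m}$ have gradient modulus $\omega_1$ and the functions $\varphi_i$ have gradient modulus $\omega_0$, with $\omega_1\le\omega_0\le2\sigma$.
\end{assum}
The constant $1$ only fixes the scale of the local outputs. Since $\omega_0=\omega_1=2\sigma$ is always allowed, Assumption~\ref{as:reg} requires nothing beyond Lipschitz continuity. It concerns the two factors of $f_i$, whereas the assumptions of \cite{revel} concern their composition.
\begin{assum}\label{as:act}
Given the past, each party is activated with probability at least $p>0$ in every iteration.
\end{assum}
\begin{assum}\label{as:delay}
Every message arrives within $\tau$ iterations.
\end{assum}
The activations need not be independent, and the algorithm uses neither $p$ nor $\tau$.

\subsection{Convergence Analysis}
For a modulus $\omega$, let $n_\omega=n$ if $\omega(0+)=0$ and $n_\omega=\infty$ otherwise. Define
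\[
Q(\omega)=\min\Big\{n_\omega,\frac{\sigma^2}{\eps^2}\Big\}+\frac\Delta\eps\left[\frac{\omega(\delta)^2}{\delta\eps^2}+\sup_{h\ge\delta}\frac1h\min\Big\{n_\omega,\frac{\omega(h)^2}{\eps^2}\Big\}\right].
\]
The notation $\tO$ hides powers of the logarithms of $d$, $\sigma/\eps$ and $\Delta/(\delta\eps)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:gap}--\ref{as:delay} hold, with $0<\eps\le\sigma$ and $0<\delta\le\Delta/\eps$. Then TabREVEL returns a point with
\[
\E\,\dist\big(0,\partial_\delta f(\widehat w)\big)^2\le\eps^2,
\]
and its number of iterations $T$ satisfies
\[
\E T=\tO\left(q\left[\frac dp\,Q(\omega_1)+\Big(\frac1p+d_0\Big)Q(\omega_0)+\Big(\tau+\frac1p+d_0\Big)\Big(1+\frac{\omega_0(\delta)^2}{\eps^2}\Big)\frac\Delta{\delta\eps}\right]\right).
\]
\end{theorem}

The term containing $d$ does not involve $\omega_0$. In the following consequences we treat $q$ and $p$ as constants and put $N=\min\{n,\sigma^2/\eps^2\}$.

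\begin{corollary}[Smooth global model]\label{cor:smooth}
Let each $\sigma F_{i,m}$ be $\ell$-smooth and each $\varphi_i$ be $L_0$-smooth, so that each $f_i$ is $L$-smooth with $L=L_0+\ell$. If $\eps^2\le L\Delta$, the choice $\delta=\eps/L$ gives $\E\|\nabla f(\widehat w)\|^2\le4\eps^2$ and
\[
\E T=\tO\left(dN+\big(d\ell+(1+d_0)L\big)\frac{\sqrt N\,\Delta}{\eps^2}+\frac{\tau L\Delta}{\eps^2}\right).
\]
\end{corollary}

\begin{corollary}[Lipschitz global model]\label{cor:rough}
Let each $\sigma F_{i,m}$ be $\ell$-smooth, and let the $\varphi_i$ be arbitrary $\sigma$-Lipschitz functions. Then
\[
\E T=\tO\left((1+d_0+\tau)\frac{\sigma^2\Delta}{\delta\eps^3}+\frac{d\sigma\ell\Delta}{\eps^3}+\frac{d\sigma^2}{\eps^2}\right).
\]
If $\ell\delta\le\eps$, the last two terms can be replaced by $d\sqrt N\,\ell\Delta/\eps^2+dN$.
\end{corollary}

\begin{remark}
With the same chain-rule constant $L$, the bound of \cite{spider,ji} is $dN+dL\sqrt N\Delta/\eps^2$. Corollary~\ref{cor:smooth} replaces $dL$ by $d\ell+(1+d_0)L$. For black-box logistic regression, where $\ell=d_0=0$, it corresponds to the rate
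\[
\E\|\nabla f(\widehat w)\|^2=\tO\big(T^{-2/3}+(d+\tau)/T\big)
\]
for every $n$. The rate of AsyREVEL is $\sqrt{d(1+\tau)/T}$, and the $n$-free rate of general variance reduction is $(d/T)^{2/3}$.
\end{remark}

\begin{remark}
In Corollary~\ref{cor:rough}, the term in $1/\delta$ has the order of the first-order rate of \cite{cmo} when $d_0$ and $\tau$ are bounded. The terms in $d$ have the order of the smooth variance-reduced rate. Thus the product $d/\delta$, which is unavoidable for general Lipschitz sums \cite{xia}, disappears. It also disappears for local gradients that are H\"older continuous with exponent at least $1/2$, since $\sup_h\omega_1(h)^2/h$ is then finite.
\end{remark}

\begin{remark}
With $\omega_0=\omega_1=2\sigma$, the theorem gives $\tO((d+\tau)\sigma^2\Delta/(\delta\eps^3))$. So for arbitrary Lipschitz local models we match \cite{ks} and gain nothing in $d$. If $f$ happens to be $L$-smooth, \eqref{eq:conv} turns this into the $\eps^{-4}$ rate of AsyREVEL, with $d+\tau$ in place of $d(1+\tau)$.
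\end{remark}

\subsection{Complexity Analysis}
Each party exchanges $\tO(q[Q(\omega_0)+\Delta/(\delta\eps)])$ scalars in total, which depends on $d$ only through logarithms. The price is local memory and linear algebra. A table of type (c), stored in orthonormal bases of its shells, occupies $\tO(dq\sigma^2/\eps^2)$ numbers, whereas a party in AsyREVEL stores $\mathcal O(d_m)$. Our bounds count evaluations and messages, and they assume exact function values.

Two parts of the dimension cost are necessary. First, Xia and Yuan \cite{xia} prove that finding an $\eps$-stationary point of one $\sigma$-Lipschitz, $\ell$-smooth function takes $\Omega(d\ell\Delta/\eps^2)$ exact evaluations, provided that $C\eps^2\le\ell\Delta\le\sigma^2$ and $d\ge C(\ell\Delta/\eps^2)\log(2+\ell\Delta/\eps^2)$. This is the case $n=q=1$, $d_0=0$, $\varphi_1(c)=\sigma c$ of Corollary~\ref{cor:smooth}. Second, the term $dN$ is needed even for nearly linear local models.

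\begin{proposition}\label{prop}
Let $q=\sigma=1$, $d_0=0$, $n\le(64\eps)^{-2}$, $\ell\Delta\ge512\eps^2$ and $d\ge C\ln(2n)$. Every randomized algorithm that makes at most $nd/2$ local evaluations has $\E\|\nabla f(\widehat w)\|^2>4\eps^2$ on some instance of Corollary~\ref{cor:smooth}.
\end{proposition}

We do not prove a matching lower bound for the factor $\sqrt N$ or for general moduli.

\section{Conclusion}
In black-box VFL, the dimension of the local models has to be paid for only as often as their Jacobians change. Shell-wise tables make the old measurements reusable at a cost linear in the dimension. This improves the convergence theorem of AsyREVEL and, for smooth local models, the general zeroth-order rates for both smooth and nonsmooth losses. Our results are theoretical, and we make no privacy claim. It remains open whether the same rates are possible with $\mathcal O(d_m)$ memory per party.

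\appendix
\section*{Appendix}

\begin{lemma}\label{lem:probe}
Let $\psi$ be $\lambda$-Lipschitz and $v=\dim V$. The vector $Y$ in \eqref{eq:Y} satisfies
\[
r\,\E Y=P_V\bar\nabla\psi(0),\qquad\|Y\|\le\frac{\lambda v}r,\qquad r\,\E\|Y\|^2\le\frac{\lambda^2v}r,\qquad\|r\,\E YY^\top\|\le\frac{3\lambda^2}r .
\]
Consequently $\E\|\Probe(\psi,V,r)\|^2\le\lambda^2(1+v/r)$.
\end{lemma}
\begin{proof}
Assume $v\ge1$. Given $\theta$ and the chord through $y$, the point $y$ is uniform on that chord. By the theorems of Rademacher and Fubini, almost surely
\[
s=\E\big[\langle\nabla\psi(y),\theta\rangle\mid\theta,\text{ chord}\big].
\]
In particular $|s|\le\lambda$. The variables $y$ and $\theta$ are independent, $\E\theta\theta^\top=P_V/v$, and $\E\langle\theta,u\rangle^4\le3\|u\|^4/v^2$. This gives the mean. Jensen's and the Cauchy--Schwarz inequalities give $\E s^2\le\lambda^2/v$ and $\E s^2\langle\theta,u\rangle^2\le3\lambda^2/v^2$ for unit $u$. The remaining claims follow by scaling and by the independence of the $r$ copies.
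\end{proof}

\begin{lemma}\label{lem:dev}
Let $(\iota_l,Y_l)$ be finitely many independent pairs in $[n]\times\R^{d_m}$ with $\|Y_l\|\le\lambda$. Let $\cA\subset[-1,1]^n$ satisfy $\ln(2|\cA|)\le I$. Then
\[
\E\max_{a\in\cA}\Big\|\sum_l\big(a_{\iota_l}Y_l-\E a_{\iota_l}Y_l\big)\Big\|^2\le C\Big[\sum_l\E\|Y_l\|^2+I\Big\|\sum_l\E Y_lY_l^\top\Big\|+I\lambda^2\ln(2d)\Big].
\]
\end{lemma}
\begin{proof}
By symmetrization, the left side is at most $2\pi\,\E\max_a\Xi_a^2$. Here $\Xi_a=\|\sum_l\zeta_la_{\iota_l}Y_l\|$ with independent standard Gaussians $\zeta_l$. Condition on the pairs and put $\kappa=\|\sum_lY_lY_l^\top\|$. Each $\Xi_a$ has mean at most $(\sum_l\|Y_l\|^2)^{1/2}$ and is $\sqrt\kappa$-Lipschitz in $\zeta$. Gaussian concentration and a union bound give
\[
\Pr\Big(\max_a(\Xi_a-\E\Xi_a)>t\Big)\le|\cA|e^{-t^2/(2\kappa)} .
\]
Integrating, $\E_\zeta\max_a\Xi_a^2\le2\sum_l\|Y_l\|^2+4\kappa(1+\ln|\cA|)$. Finally, the matrix Chernoff bound \cite[Theorem 5.1.1]{tropp} states that $\E\kappa\le(e-1)\|\sum_l\E Y_lY_l^\top\|+\lambda^2\ln d_m$.
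\end{proof}

Until the end of the proof of Theorem~\ref{thm:main} we take $\sigma=1$. This loses no generality, since we may divide $f$, $\Delta$, $\eps$, $\omega_0$ and $\omega_1$ by $\sigma$. The map $w\mapsto(w_0,c_i(w))$ is $1$-Lipschitz. Hence so is $f_i$, and
\begin{equation}\label{eq:alpha}
|\alpha_{i,m}(z)-\alpha_{i,m}(z')|\le\min\{\omega_0(h),2h/\nu\}\qquad\text{if }\|z-z'\|\le h .
\end{equation}
Let $f_\rho(x)=\E f(x+\xi)$, with $\xi$ distributed as in Algorithm~\ref{alg}. It is continuously differentiable, with $\nabla f_\rho(x)=\E\nabla f(x+\xi)$. Since $\|\xi\|\le\min\{\delta/4,\Delta\}$, we have $f_\rho(w^0)-\inf f_\rho\le2\Delta$. Define
\[
\Gamma_0(z)=\frac1n\sum_i\bar\nabla_0f_i(z),\qquad\Gamma_m(z)=\frac1n\sum_ia_{i,m}(z)\bar\nabla F_{i,m}(z_m)\quad(m\ge1),
\]
where $\bar\nabla_0$ applies $\bar\nabla$ to block $0$ with the other blocks fixed.

\begin{lemma}\label{lem:cons}
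For every $x$ and $0\le m\le q$, we have $\|\E\Gamma_m(x+\xi)-\nabla_mf_\rho(x)\|\le6\beta$.
\end{lemma}
\begin{proof}
Fix $i$ and $m\ge1$, and let $\chi(z)=\nu^{-1}\int_0^\nu\varphi_i(z_0,c_i(z)+s\mathbf e_m)\,ds$. The averaged outer function is continuously differentiable in the $m$th local output. Hence $\nabla_m\chi(z)=\alpha_{i,m}(z)\nabla F_{i,m}(z_m)$ wherever $F_{i,m}$ is differentiable.

Let $\bar\chi$ be the average of $\chi$ over a ball of radius $\mu$ in block $m$. By \eqref{eq:alpha} and $\|[z]-z\|\le\gamma$,
\[
\|\nabla_m\bar\chi(z)-a_{i,m}(z)\bar\nabla F_{i,m}(z_m)\|\le2(\gamma+\mu)/\nu\le4\beta .
\]
Also $|\bar\chi-f_i|\le\nu+\mu\le2\nu$ everywhere. The divergence theorem on the ball of radius $\rho$ in block $m$ gives
\[
\|\E\nabla_m(\bar\chi-f_i)(x+\xi)\|\le2\nu d_m/\rho\le2\beta .
\]
Averaging over $i$ proves the claim for $m\ge1$. For $m=0$ take $\chi=f_i$; then only the second error occurs.
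\end{proof}

For step $t$ of epoch $k$, let $\E_t$ denote expectation given all the algorithm's random choices before that step. Write
\[
\nabla_t=\int_0^1\nabla f_\rho(y_t+su_t)\,ds,\qquad b_t=\E_tg_t-\nabla_t .
\]

\begin{lemma}\label{lem:bias}
At every step, $\Ln{b_t}\le\eps_1$ and $\Ln{e^t}\le\eps_1\sqrt H/2$.
\end{lemma}
\begin{proof}
\textbf{Distances:} An epoch moves the iterate by at most $HR=\delta/4$, and both $\|\xi_t\|$ and $\gamma$ are at most $\delta/4$. So, before or after rounding, $z_t$ is within $\delta$ of $x^k$, and $x^k$ is within $h_k$ of $x^{k^-}$. In particular the functions \eqref{eq:psi} are $\lambda_k$-Lipschitz.

Every rounded point lies within $K\delta$ of $w^0$. The weight vectors of party $m$ therefore belong to a deterministic set $\cA_m$ of size at most $(1+2K\delta\sqrt d/\gamma)^d$. Thus $\ln(2|\cA_m|)\le I$.

\medskip\noindent\textbf{Tables:} Conditionally on the history before it is built, each table has uniform error over $\cA_m$ of at most $\beta$ in $L^2$. For type (a) this holds because $\|D(a)\|\le\lambda_k$. For type (c) it is Theorem~\ref{thm:table}.

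For type (b), $\psi_i$ has the gradient modulus $2\omega_1$, which tends to zero at zero. Its gradient is thus uniformly continuous on a set of full measure, so $\psi_i$ is continuously differentiable. Each coordinate of $X_i-\bar\nabla\psi_i(0)$ is then at most $2\omega_1(2\mu)$ in absolute value, and the norm of this vector is at most $\beta$. In particular $\|X_i\|\le2\lambda_k$.

Let $D_{k,m}(a)=\frac1n\sum_ia_i\bar\nabla F_{i,m}(x^k_m)$. The targets of the tables telescope along the chain of $k$ to $D_{k,m}$. Therefore
\begin{equation}\label{eq:tab}
\Ln{\max_{a\in\cA_m}\|\cS_{k,m}(a)-D_{k,m}(a)\|}\le\Lambda\beta .
\end{equation}
Since every $\lambda_l\le2$, we also have
\begin{equation}\label{eq:draw}
\|\widehat\cS_{k,m}(a)\|\le S\|a\|_\infty\ \text{ for all }a,\qquad\Ln S\le4\Lambda .
\end{equation}
Both bounds are uniform in $a$, so they apply to weights that depend on the tables.

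\medskip\noindent\textbf{Start of an epoch:} By \eqref{eq:alpha}, \eqref{eq:draw}, Lemma~\ref{lem:probe} and $\lambda_k\le\lambda_k'$, each block of \eqref{eq:anchor} has $L^2$ norm at most $4\Lambda\lambda_k'+2\Lambda\lambda_k\le6\Lambda\lambda_k'$. Given the tables and the points, the copies are independent. Each block of their average is thus within $6\Lambda\beta$ of its conditional mean in $L^2$. These means are
\[
\Gamma_0(x^k)-\Gamma_0(x^{k^-})\qquad\text{and}\qquad\cS_{k,m}(a_m(x^k))-\cS_{k^-,m}(a_m(x^{k^-})).
\]
A full pass computes the second exactly, and the first within $\beta$ by the argument for type (b). Summing along the chain gives
\begin{equation}\label{eq:v}
\Ln{v_0^k-\Gamma_0(x^k)}\le6\Lambda^2\beta,\qquad\Ln{v^k_m-\cS_{k,m}(a_m(x^k))}\le6\Lambda^2\beta .
\end{equation}

\medskip\noindent\textbf{Inside an epoch:} Condition on the past and on $z_t$. By \eqref{eq:inner}, block $m\ge1$ of $g_t$ has mean
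\[
\Gamma_m(z_t)+\big[v^k_m-\cS_{k,m}(a_m(x^k))\big]+(\cS_{k,m}-D_{k,m})(a_m(z_t)).
\]
Block $0$ has mean $\Gamma_0(z_t)+[v^k_0-\Gamma_0(x^k)]$. Now average over $s_t$ and $\xi_t$. Lemma~\ref{lem:cons}, \eqref{eq:tab} and \eqref{eq:v} bound each block of $b_t$ in $L^2$ by $6\beta+\Lambda\beta+6\Lambda^2\beta\le13\Lambda^2\beta$.

By \eqref{eq:alpha}, \eqref{eq:draw} and Lemma~\ref{lem:probe}, each block of $e^t$ has $L^2$ norm at most
\[
4\Lambda\,\omega_0(\delta)+\omega_1(\delta)\sqrt{1+d/r_*}\le6\Lambda\lambda_*\le6\Lambda\beta\sqrt H .
\]
Summing squares over the $q+1$ blocks proves both claims.
\end{proof}

The next lemma is the standard bound for projected gradient steps with a known composite term \cite{comid}.

\begin{lemma}\label{lem:regret}
In every epoch, $\ \sum_t\langle g_t,u_t\rangle+RHG_k\le3R\,\big(\beta^2+\sum_t\|e^t\|^2\big)^{1/2}$.
\end{lemma}
\begin{proof}
For $\|u\|\le R$, optimality of the projection gives
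\[
\langle g_t,u_{t+1}-u\rangle\le\frac{\|u_t-u\|^2-\|u_{t+1}-u\|^2-\|u_{t+1}-u_t\|^2}{2\eta_t}.
\]
Add $\langle v^k+e^t,u_t-u_{t+1}\rangle$ and apply Young's inequality to the term with $e^t$. Since $\eta_t$ is nonincreasing, summation yields
\[
\sum_t\langle g_t,u_t-u\rangle\le\langle v^k,u_1-u_{H+1}\rangle+\frac{2R^2}{\eta_H}+\frac12\sum_t\eta_t\|e^t\|^2 .
\]
The first term is nonpositive by the choice of $u_1$. The last term is at most $R^2/\eta_H$. Choosing $u$ of norm $R$ opposite to $\sum_tg_t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Accuracy:} Write $g_t=\nabla_t+b_t+\zeta_t$. The vectors $\zeta_t=e^t-\E_te^t$ are martingale differences, and $\Ln{\zeta_t}\le\eps_1\sqrt H$. Since $\langle\nabla_t,u_t\rangle=f_\rho(y_{t+1})-f_\rho(y_t)$, these inner products sum to at least $-2\Delta$ over all $KH$ steps. Sum Lemma~\ref{lem:regret} over the epochs and divide by $KHR=K\delta/4$:
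\[
\bar G\le\frac{8\Delta}{K\delta}+\frac3{KH}\sum_k\Big(\beta^2+\sum_t\|e^t\|^2\Big)^{1/2}+\frac1{KH}\sum_{k,t}\|b_t\|+\frac1{KHR}\Big|\sum_{k,t}\langle\zeta_t,u_t\rangle\Big| .
\]
By Lemma~\ref{lem:bias} and the orthogonality of martingale differences, the last three terms have $L^2$ norms at most $3\eps_1$, $\eps_1$ and $\eps_1$. Hence $\Ln{\bar G}\le\eps/4+5\eps_1$.

Let $\bar g_k=\frac1H\sum_t\nabla_t$ over epoch $k$. This is an average of gradients of $f$ within distance $\delta/2$ of $x^k$, so $\bar g_k\in\partial_\delta f(x^k)$. Also $\|\bar g_k\|\le G_k+E_k$, where $E_k=\|\frac1H\sum_t(b_t+\zeta_t)\|$ satisfies $\Ln{E_k}\le2\eps_1$.

At least $K/2$ epochs have $G_k\le2\bar G$, so $\E E_{\hat k}^2\le\frac2K\sum_k\E E_k^2\le8\eps_1^2$. By \eqref{eq:beta},
\[
\Ln{\bar g_{\hat k}}\le2\Ln{\bar G}+3\eps_1\le\eps/2+13\eps_1\le\eps .
\]

\medskip\noindent\textbf{Evaluations:} A table of type (a) is free, and one of type (b) costs $\mathcal O(nd)$. For type (c) we have $\lambda_k>\beta$, so $B=\tO(\lambda_k^2/\beta^2)$; also $I=\tO(d)$. In all cases the cost is $\tO(d\min\{n_{\omega_1},\lambda_k^2/\beta^2\})$.

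At most $K/2^j$ epochs have $h_k=2^j\delta$. For either modulus $\omega$ it follows that
\[
\sum_{k=1}^{K-1}\min\Big\{n_\omega,\frac{\omega(h_k)^2}{\beta^2}\Big\}\le(1+\log_2K)\,K\delta\,\sup_{h\ge\delta}\frac1h\min\Big\{n_\omega,\frac{\omega(h)^2}{\beta^2}\Big\}=\tO(qQ(\omega)).
\]
Epoch $0$ is covered by the first term of $Q$. So the tables cost each party $\tO(qdQ(\omega_1))$ evaluations. The vectors $v^k$ need $\tO(K+qQ(\omega_0))$ weight requests and server gradient estimates.

Each of the $KH$ inner steps needs $\tO(1)$ weight requests and one server gradient estimate, and
\[
KH=\tO\Big(\Big(1+\frac{q\,\omega_0(\delta)^2}{\eps^2}\Big)\frac\Delta{\delta\eps}\Big).
\]
Since $H\le2\lambda_*^2/\beta^2$, the probes in \eqref{eq:inner} cost each party
\[
\mathcal O(KHr_*)=\mathcal O\big(KH+Kd\,\omega_1(\delta)^2/\beta^2\big)=\tO\big(KH+qdQ(\omega_1)\big).
\]
A weight request or a server gradient estimate takes $\mathcal O(1)$ evaluations and messages per party, and $\mathcal O(q+d_0)$ server evaluations. Note that $q\le1/p$. This also proves the communication bound in Section 4.2.

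\medskip\noindent\textbf{Iterations:} The algorithm consists of $\mathcal O(KH)$ phases with deterministic bounds on their workloads, and its iterates do not depend on the activation order. Suppose each party needs at most $A$ activations in a phase, and let $T_m$ be the time party $m$ takes to receive them. Conditionally on the past, each waiting time is dominated by a geometric variable $Z$ with parameter $p$, and
\[
\E e^{pZ/2}=\frac p{e^{-p/2}-1+p}\le2 .
\]
Thus $\E e^{pT_m/2}\le2^A$, and Jensen's inequality gives $\E\max_mT_m\le2(A+\ln q)/p$. Message delays add $\mathcal O(\tau+1)$ iterations to the phase, and each server evaluation adds at most one. Summing over the phases gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:smooth} and~\ref{cor:rough}]
Let $\omega(h)=\min\{\ell h,2\sigma\}$. Then $\omega(h)^2\le2\sigma\ell h$, so
\[
Q(\omega)=\mathcal O(\sigma^2/\eps^2+\sigma\ell\Delta/\eps^3).
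\]
Also $\min\{n,\omega(h)^2/\eps^2\}\le\min\{4N,\ell^2h^2/\eps^2\}\le2\sqrt N\,\ell h/\eps$. If $\ell\delta\le\eps$, then $\omega(\delta)^2/(\delta\eps^2)\le\ell/\eps$, and therefore
\[
Q(\omega)=\mathcal O(N+\sqrt N\,\ell\Delta/\eps^2).
\]
For Corollary~\ref{cor:rough}, take $\omega_1=\omega$ and $\omega_0=2\sigma$, for which $Q(\omega_0)=\mathcal O(\sigma^2\Delta/(\delta\eps^3))$. For Corollary~\ref{cor:smooth}, take $\omega_1=\omega$ and $\omega_0(h)=\min\{Lh,2\sigma\}$, apply the second estimate to both, and use \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $w^0=0$, $\varphi_i(c)=c$ and $F_{i,1}(w)=\langle x_i,w\rangle+\chi(w)$. Here $\chi(w)=\ell\|w\|^2/2$ for $\|w\|\le1/(2\ell)$, and $\chi(w)=\|w\|/2-1/(8\ell)$ otherwise. Draw the $x_i$ independently from $\mathcal N(0,s^2\mathrm{Id}/d)$ with $s=16\eps\sqrt n\le1/4$, and let $\bar x$ be their mean.

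For large $C$, with probability at least $0.9$ all $\|x_i\|\le1/2$ and $\|\bar x\|\le32\eps$. The local models are then $1$-Lipschitz and $\ell$-smooth, and the gap is $\|\bar x\|^2/(2\ell)\le\Delta$. So the instance is admissible.

An evaluation reveals one linear functional of one $x_i$. Given the algorithm's randomness and all answers, the $x_i$ are thus independent Gaussians with covariances $(s^2/d)P_i$, where the projections $P_i$ have total rank at least $nd/2$. Conditionally, $\nabla f(\widehat w)=\bar x+\nabla\chi(\widehat w)$ is Gaussian. Its covariance has trace at least $128\eps^2$ and norm at most $256\eps^2/d\le\eps^2$.

By the Gaussian Poincar\'e inequality, $\|\nabla f(\widehat w)\|$ has conditional variance at most $\eps^2$, and hence conditional mean at least $11\eps$. By Chebyshev's inequality it exceeds $4\eps$ with probability at least $0.9$. On some admissible instance this therefore happens with probability at least $0.8$, which proves the claim.
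\end{proof}

\begin{thebibliography}{99}\small
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
\bibitem{cmo} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
\bibitem{dp} D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. Mathematical Programming 178, 2019.
\bibitem{comid} J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari. Composite objective mirror descent. COLT, 2010.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{fkv} A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. Journal of the ACM 51, 2004.
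\bibitem{goldstein} A. Goldstein. Optimization of Lipschitz continuous functions. Mathematical Programming 13, 1977.
\bibitem{jacsketch} R. Gower, P. Richt\'arik, F. Bach. Stochastic quasi-gradient methods: variance reduction via Jacobian sketching. Mathematical Programming 188, 2021.
\bibitem{ji} K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. ICML, 2019.
\bibitem{jiang} W. Jiang, D. Yu, Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.
\bibitem{ks} G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR 25, 2024.
\bibitem{lmw} J. Larson, M. Menickelly, S. Wild. Derivative-free optimization methods. Acta Numerica 28, 2019.
\bibitem{rv} M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. Journal of the ACM 54, 2007.
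\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning 8, 2015.
\bibitem{czofo} G. Wang et al. A unified solution for privacy and communication efficiency in vertical federated learning. NeurIPS, 2023.
\bibitem{cascade} G. Wang et al. Secure and fast asynchronous vertical federated learning via cascaded hybrid optimization. arXiv:2306.16077, 2023.
\bibitem{xia} Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{balls} H. Zhang et al. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\bibitem{dpzv} J. Zhang, E. Chen, D.-J. Han, C. Liu, C. Brinton. Communication-efficient and differentially private vertical federated learning with zeroth-order optimization. arXiv:2502.20565, 2025.
\bibitem{zljsj} J. Zhang, H. Lin, S. Jegelka, A. Jadbabaie, S. Sra. Complexity of finding stationary points of nonsmooth nonconvex functions. ICML, 2020.
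\bibitem{revel} Q. Zhang, B. Gu, Z. Dang, C. Deng, H. Huang. Desirable companion for vertical federated learning: new zeroth-order gradient based algorithm. arXiv:2203.10329, 2022.
\bibitem{zivr} S. Zhang, Y. Tang. ZIVR: An incremental variance reduction technique for zeroth-order composite problems. arXiv:2601.05056, 2026.
\end{thebibliography}
\end{document}
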